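# Sharp universal constants in Morozov's discrepancy principle for nonlinear Tikhonov regularization with small noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when Tikhonov regularization of a nonlinear equation $F(x)=y$ in Hilbert spaces admits a parameter $\alpha$ with $\delta\le\|y^\delta-F(x_\alpha^\delta)\|\le c_1\delta$. Let $F$ be strongly continuous, and suppose that the a priori guess does not already provide a solution. Assume that every minimum-norm solution is an interior point of the domain at which $F$ has a second order expansion, and that the range condition and a second order sufficient condition hold there. We prove that such an $\alpha$ exists for all sufficiently small $\delta$ whenever $c_1>3$. Neither a small source element nor a cone condition is needed.

If the minimum-norm solution is unique, then $c_1>\sqrt{3/2}$ suffices under a sign condition on the kernel of the derivative, and $c_1>1$ suffices if the derivative is injective or has dense range. The constants $3$ and $\sqrt{3/2}$ cannot be lowered. For real analytic maps between finite dimensional spaces, on convex semialgebraic domains, $c_1>3$ suffices for small $\delta$ without any source condition. An example shows that strong continuity alone is not sufficient for any $c_1$.

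## 1 Introduction

Consider an operator equation
$$F(x)=y, \tag{1}$$
where $F:D\subset X\to Y$ acts between Hilbert spaces and only data $y^\delta$ with
$$\|y^\delta-y\|\le\delta \tag{2}$$
are known. Given a guess $\bar x$, Tikhonov regularization approximates an $\bar x$-minimum-norm solution $x_*$ of (1) by a global minimizer $x_\alpha^\delta$ of
$$J_\alpha(x)=\|F(x)-y^\delta\|^2+\alpha\|x-\bar x\|^2,\qquad x\in D. \tag{3}$$
Morozov's discrepancy principle asks for $\alpha>0$ and a minimizer with
$$\tau_1\delta\le\|F(x_\alpha^\delta)-y^\delta\|\le\tau_2\delta . \tag{4}$$
The usual choice is $\tau_1=1$, $\tau_2=c_1$. For nonlinear $F$ the residual may jump as $\alpha$ varies, and it may jump over the whole trust region $[\tau_1\delta,\tau_2\delta]$.

Scherzer [13] proved solvability with $\tau_1=\tau_2>1$ under a range invariance condition on $F'$. Ramlau's report [11, Theorem 2.6] asserts that strong continuity of $F$ is enough for $\tau_1=1$ and every $c_1>1$. This assertion is false. Its proof identifies a weak limit of minimizers with a previously chosen minimizer, although the two may have different residuals. The journal version [12] uses a Lipschitz continuous derivative and a source condition, and it requires $c_1$ to exceed a bound depending on the Lipschitz constant, on $\|F'(x_*)\|$ and on $x_*$; see the account in [4, Section 1.1].

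Anzengruber and Ramlau [2] showed that (4) can fail only if one functional $J_\alpha$ has minimizers on both sides of the trust region. Existence under the tangential cone condition was studied by Nair [10]. Recently Ding, Li, Han and Wang [4] proved it for $\tau_2\ge(3+2\gamma)\tau_1$, where $\gamma$ is the cone constant; they also allow Banach spaces and convex penalties. The sequential discrepancy principle [1] avoids the existence question by changing the rule.

These existence theorems restrict the structure of the nonlinearity, or they require a trust region whose size depends on unknown quantities. The aim of this paper is to find trust regions that are independent of the operator and of the solution, and to determine their smallest size.

Our main result is Theorem 2.6. It concerns strongly continuous operators with a second order expansion at each minimum-norm solution, these being interior points of $D$. We assume the range condition $x_*-\bar x=F'(x_*)^*\omega$ and a second order condition, (A3) below, which is void if $F'(x_*)$ is injective. Then (4) is solvable for all sufficiently small $\delta$ in the following cases.

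| Further assumptions | Condition on the trust region | For $\tau_1=1$ |
|---|---|---|
| none | $\tau_2-\tau_1>2$ | $c_1>3$ |
| $x_*$ unique, and the form $g$ in (7) is nonnegative on $N(F'(x_*))$ | $\tau_2^2-\tau_1^2>\frac12$ | $c_1>\sqrt{3/2}$ |
| $x_*$ unique, and $F'(x_*)$ is injective or has dense range | $\tau_2>\tau_1$ | $c_1>1$ |

In the last case $\tau_1=\tau_2>1$ is also allowed if $F$ is $C^2$ near $x_*$. The first two constants are sharp already for quadratic polynomials.

Theorem 2.8 shows that $\tau_2-\tau_1>2$ also suffices, for small $\delta$, for finite dimensional analytic problems on convex semialgebraic domains. No source condition is needed there. Theorem 2.9 is not restricted to small noise. In our Hilbert space setting it lowers the constant $3+2\gamma$ of [4] to $1+2\gamma$.

Second order conditions were proposed as a substitute for smallness of $\omega$ by Ito and Jin [9], who derived convergence rates for a discrepancy parameter that is assumed to exist. Rescaling by $\sqrt\delta$ and arguing with normalized sequences are familiar from the perturbation theory of optimization problems [3]. The new point is that the rescaled Tikhonov problem splits into a linear part and a homogeneous part, and that homogeneity limits the size of the jumps.

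Section 2 contains the existence theorems. Section 3 gives the counterexamples and returns to the applications considered in [11].

## 2 Existence of the regularization parameter

Throughout, $X$ and $Y$ are real Hilbert spaces, $D$ is closed and convex, and $y\in F(D)$. The operator $F$ is strongly continuous: $x_k\rightharpoonup x$ in $D$ implies $F(x_k)\to F(x)$. We write $\hat x$ for the point of $D$ closest to $\bar x$, so that $\hat x=\bar x$ if $\bar x\in D$, and we assume $F(\hat x)\ne y$. The constants in (4) satisfy $1\le\tau_1\le\tau_2$ and $\tau_2>1$.

We say that (4) is *solvable for small noise* if there is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$ and every $y^\delta$ with (2), some minimizer of some $J_\alpha$ satisfies (4).

Put $R(x)=\|x-\bar x\|^2$ and $r(x)=\|F(x)-y^\delta\|$. Let $M_*$ be the set of $\bar x$-minimum-norm solutions, and let $R_*>0$ be the value of $R$ on $M_*$. By weak compactness, $M_*$ is nonempty and each $J_\alpha$ has a minimizer [7, Chapter 10]. Comparison with a point of $M_*$ gives
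$$r(x_\alpha^\delta)^2+\alpha R(x_\alpha^\delta)\le\delta^2+\alpha R_* . \tag{5}$$
We use two more standard facts.

**(M)** If $\alpha<\alpha'$, then $r(x_\alpha^\delta)\le r(x_{\alpha'}^\delta)$ for any choice of minimizers.

**(C)** If $F(x_k)\to y$ and $\limsup R(x_k)\le R_*$, then a subsequence converges in norm to a point of $M_*$.

For (M), add the two minimality inequalities. For (C), a weak limit $x$ solves (1), so $R_*\le R(x)\le\liminf R(x_k)$, and the norms $\|x_k-\bar x\|$ converge to $\|x-\bar x\|$.

### 2.1 Second order properties of the operator

We impose three conditions at a point $x_*\in M_*$.

**(A1)** The point $x_*$ is interior to $D$, and
$$F(x_*+h)=y+Ah+b(h)+o(\|h\|^2). \tag{6}$$
Here $A$ is bounded and linear, and $b(h)=\frac12B(h,h)$ with $B$ bounded, symmetric and bilinear.

**(A2)** There is $\omega\in Y$ with $x_*-\bar x=A^*\omega$.

Let $Q$ be the orthogonal projection onto $N(A^*)$, the orthogonal complement of the range of $A$. We always choose $\omega$ with $Q\omega=0$. For $n\in N(A)$ define
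$$q(n)=Qb(n),\qquad g(n)=\|n\|^2-2\langle\omega,b(n)\rangle . \tag{7}$$

**(A3)** If $n\in N(A)$, $n\neq0$ and $q(n)=0$, then $g(n)>0$.

Condition (A2) yields the identity
$$R(x_*+h)-R_*=\|h\|^2+2\langle\omega,Ah\rangle . \tag{8}$$

**Proposition 2.1** *Under (A1), the map $b$ is strongly continuous.*

*Proof.* By (6), the quotient $\big(F(x_*+th)+F(x_*-th)-2y\big)/(2t^2)$ tends to $b(h)$ as $t\to0$, uniformly on bounded sets. On a given ball and for small $t$, it is a strongly continuous function of $h$. This property passes to uniform limits. □

The next result shows that (A2) and (A3) together are equivalent to a local version of the variational source condition of [8], the standard hypothesis for the rate $\sqrt\delta$. That such an inequality implies (A2) is known, see [14].

**Proposition 2.2** *Let (A1) hold at $x_*$. Then (A2) and (A3) hold if and only if there are $c,C>0$ with*
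$$c\|x-x_*\|^2\le R(x)-R_*+C\|F(x)-y\| \tag{9}$$
*for all $x$ near $x_*$. If (A1)–(A3) hold at every point of $M_*$, then there is $C_0>0$ with*
$$\operatorname{dist}(x,M_*)^2+R_*-R(x)\le C_0\|F(x)-y\|\quad\text{whenever } x\in D,\ R(x)\le R_* . \tag{10}$$

*Proof.* Suppose that (A2) and (A3) hold but (9) fails. Then there are $x_k=x_*+s_kv_k$ with $\|v_k\|=1$, $0<s_k\to0$ and
$$R(x_k)-R_*+k\|F(x_k)-y\|<s_k^2/k .$$
By (6) and (8), $R(x_k)-R_*\ge-2\|\omega\|\|F(x_k)-y\|-O(s_k^2)$. Hence $F(x_k)-y=o(s_k^2)$.

Pass to a subsequence with $v_k\rightharpoonup n$. From (6) and Proposition 2.1 we get $Av_k/s_k\to-b(n)$. Thus $An=0$ and $q(n)=0$. Dividing (8) by $s_k^2$ and passing to the limit gives $1-2\langle\omega,b(n)\rangle\le0$. So $n\ne0$, and $g(n)\le0$ because $\|n\|\le1$. This contradicts (A3).

Conversely, assume (9). Insert $x=x_*+sh$, divide by $s$ and let $s\downarrow0$. Applied to $\pm h$, this gives $2|\langle x_*-\bar x,h\rangle|\le C\|Ah\|$, and (A2) follows from the Riesz representation theorem. If $n\in N(A)$ and $q(n)=0$, choose $w_j$ with $Aw_j\to-b(n)$. Insert $x=x_*+sn+s^2w_j$ in (9), divide by $s^2$, and let first $s\to0$ and then $j\to\infty$. The result is $c\|n\|^2\le g(n)$.

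Finally, suppose that points $x_k$ violate (10) with $C_0=k$. The left side of (10) is at most $5R_*$, so $F(x_k)\to y$. By (C), a subsequence converges to some $x_*\in M_*$. This contradicts (9) at that point. □

### 2.2 Minimizers of the Tikhonov functional

We start with the criterion of Anzengruber and Ramlau [2, Theorem 3.10], and include a proof for our setting. Its hypothesis $r(\hat x)>\tau_2\delta$ holds automatically for small $\delta$.

**Proposition 2.3** *If $r(\hat x)>\tau_2\delta$ and (4) has no solution, then some $J_\alpha$ has two minimizers $x_1,x_2$ with $r(x_1)<\tau_1\delta$ and $r(x_2)>\tau_2\delta$.*

*Proof.* Every minimizer is either *low*, meaning $r<\tau_1\delta$, or *high*, meaning $r>\tau_2\delta$. By (5), all minimizers are low for small $\alpha$. Since
$$\alpha\|x_\alpha^\delta-\hat x\|^2\le\alpha\big(R(x_\alpha^\delta)-R(\hat x)\big)\le r(\hat x)^2,$$
all are high for large $\alpha$.

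Let $\alpha\in(0,\infty)$ be the supremum of the parameters that have a low minimizer. It is a limit of parameters with low minimizers, and also of parameters with high minimizers. Both sequences of minimizers are bounded by (5). Strong continuity of $F$ and weak lower semicontinuity of $R$ show that their weak cluster points $x_1,x_2$ minimize $J_\alpha$, with $r(x_1)\le\tau_1\delta$ and $r(x_2)\ge\tau_2\delta$. Equality is impossible because (4) has no solution. □

Let $x_1,x_2$ minimize the same $J_\alpha$, and let $F$ be differentiable at $x_1$. Write $E(x_1,x_2)=F(x_2)-F(x_1)-F'(x_1)(x_2-x_1)$. The first order condition at $x_1$ reads
$$\langle F(x_1)-y^\delta,F'(x_1)(x_2-x_1)\rangle+\alpha\langle x_1-\bar x,x_2-x_1\rangle\ge0 .$$
Expanding $J_\alpha(x_2)-J_\alpha(x_1)=0$, as in [9, Lemma 2.1], therefore gives
$$\|F(x_2)-F(x_1)\|^2+\alpha\|x_2-x_1\|^2\le-2\langle F(x_1)-y^\delta,E(x_1,x_2)\rangle . \tag{11}$$

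**Proposition 2.4** *Let (A1)–(A3) hold at every point of $M_*$. Then every minimizer satisfies*
$$r(x_\alpha^\delta)\le\delta+C_0\alpha . \tag{12}$$
*Moreover, there is $C_1$ such that, for small $\delta$, the inequality $r(x_\alpha^\delta)\le\tau_1\delta$ implies $\alpha\le C_1\delta$.*

*Proof.* By (10), $R_*-R(x)\le C_0(r(x)+\delta)$ for all $x\in D$. With (5) this gives $r^2-\delta^2\le\alpha C_0(r+\delta)$ for $r=r(x_\alpha^\delta)$, which is (12).

For the second claim, fix $x_*\in M_*$ and define $K$ by $KR_*=C_0(\tau_1+1)+1$. Put $x'=x_*-K\delta(x_*-\bar x)$. For small $\delta$ we have $x'\in D$, $R(x')\le R_*-K\delta R_*$, and $r(x')\le C'\delta$ with a fixed $C'$. On the other hand, $R(x_\alpha^\delta)\ge R_*-C_0(\tau_1+1)\delta$. Hence $J_\alpha(x_\alpha^\delta)\le J_\alpha(x')$ implies $\alpha\delta\le C'^2\delta^2$. □

A jump over the trust region can thus occur only when $\alpha$ is comparable to $\delta$. We now describe the minimizers in this regime.

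Let $\delta_k\to0$ and $\|y_k-y\|\le\delta_k$. Let $x_k$ minimize the functional $J_k$ given by (3) with data $y_k$ and parameter $\alpha_k$. Assume
$$\lambda_k:=\frac{\alpha_k}{\delta_k}\to\lambda\in(0,\infty),\qquad e_k:=\frac{y-y_k}{\delta_k}\rightharpoonup e .$$
Define
$$d_k=e_k-e,\qquad \rho_k=\frac{F(x_k)-y_k}{\delta_k},\qquad t_k=\frac{\big(\|y-y_k\|^2+\alpha_kR_*-\min J_k\big)^{1/2}}{\delta_k}.$$
Note that $t_k$ does not depend on the choice of the minimizer.

**Proposition 2.5** *Let (A1)–(A3) hold at every point of $M_*$. Along a subsequence, $x_k$ converges to some $x_*\in M_*$, and the following holds with the objects $A,Q,\omega,q,g$ of that point. There is a minimizer $n$ of*
$$\Psi(n)=\|q(n)\|^2+2\langle e,q(n)\rangle+\lambda g(n),\qquad n\in N(A),$$
*such that, with $S_k=\alpha_k(\alpha_kI+AA^*)^{-1}$,*
$$\Psi(n)=-\|q(n)\|^2, \tag{13}$$
$$\rho_k=Qe+q(n)-\lambda\omega+S_kd_k+o(1),\qquad S_kd_k\rightharpoonup0, \tag{14}$$
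$$\big|\,\|\rho_k\|-t_k\,\big|\le1+o(1). \tag{15}$$
*The remainder in (14) tends to zero in norm.*

*Proof.* **Step 1: rescaling.** By (12), $\rho_k$ is bounded. By (5), $R(x_k)\le R_*+O(\delta_k)$. So (C) lets us assume $x_k\to x_*\in M_*$. Inequality (9) shows that $(x_k-x_*)/\sqrt{\delta_k}$ is bounded, and we may assume that it converges weakly.

Put $T_k=A/\sqrt{\delta_k}$. Call a sequence $h_k$ *admissible with limit $n$* if $h_k\rightharpoonup n$ and $T_kh_k$ is bounded. Such a limit lies in $N(A)$. By (6), the sequence $(x_k-x_*)/\sqrt{\delta_k}$ is admissible.

For any admissible sequence write $m_k=h_k-n$. Then (6) and Proposition 2.1 give
$$\frac{F(x_*+\sqrt{\delta_k}\,h_k)-y_k}{\delta_k}=e_k+b(n)+T_km_k+o(1). \tag{16}$$
Define
$$\Phi_k(h)=\delta_k^{-2}\big(J_k(x_*+\sqrt{\delta_k}\,h)-\alpha_kR_*\big),\qquad w_k=e_k+b(n)+\lambda_k\omega .$$
Using (8), (16) and $\|h_k\|^2=\|n\|^2+\|m_k\|^2+o(1)$, and completing the square, we obtain
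$$\Phi_k(h_k)=\|w_k+T_km_k\|^2+\lambda_k\|m_k\|^2+\lambda g(n)-\lambda^2\|\omega\|^2-2\lambda\langle\omega,e\rangle+o(1).$$

**Step 2: the linear part.** The first two terms form a linear Tikhonov functional in $m_k$. Its minimizer is
$$m_k^*(n)=-T_k^*(\lambda_kI+T_kT_k^*)^{-1}w_k,$$
and $w_k+T_km_k^*(n)=S_kw_k$. The two terms therefore equal $\langle S_kw_k,w_k\rangle+\varepsilon_k$, where
$$\varepsilon_k=\|T_k(m_k-m_k^*(n))\|^2+\lambda_k\|m_k-m_k^*(n)\|^2 .$$

The operators $S_k$ are self-adjoint and satisfy $0\le S_k\le I$. By the spectral theorem they converge strongly to $Q$. As $d_k\rightharpoonup0$ and $Q\omega=0$, it follows that $S_kd_k\rightharpoonup0$ and
$$S_kw_k=Qe+q(n)+S_kd_k+o(1),$$
$$\langle S_kw_k,w_k\rangle=\|Qe+q(n)\|^2+\langle S_kd_k,d_k\rangle+o(1).$$
Consequently every admissible sequence satisfies
$$\Phi_k(h_k)=\Gamma_k+\Psi(n)+\varepsilon_k+o(1), \tag{17}$$
where
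$$\Gamma_k=\|Qe\|^2+\langle S_kd_k,d_k\rangle-\lambda^2\|\omega\|^2-2\lambda\langle\omega,e\rangle$$
does not depend on the admissible sequence.

**Step 3: the homogeneous part.** Let $n'\in N(A)$. The sequences $m_k^*(n')$ and $T_km_k^*(n')$ are bounded, and $m_k^*(n')\in N(A)^\perp$. Every weak cluster point of $m_k^*(n')$ thus lies in $N(A)\cap N(A)^\perp=\{0\}$. Hence $n'+m_k^*(n')$ is admissible with limit $n'$, and its term $\varepsilon_k$ vanishes.

From now on let $h_k=(x_k-x_*)/\sqrt{\delta_k}$, with limit $n$. Since $h_k$ minimizes $\Phi_k$, (17) gives
$$\Psi(n)+\limsup\varepsilon_k\le\Psi(n')\qquad\text{for all }n'\in N(A).$$
So $n$ minimizes $\Psi$, and $\varepsilon_k\to0$. Now (16) becomes $\rho_k=S_kw_k-\lambda\omega+o(1)$, which is (14).

The function
$$s\mapsto\Psi(\sqrt s\,n)=s^2\|q(n)\|^2+s\big(2\langle e,q(n)\rangle+\lambda g(n)\big),\qquad s>0,$$
is minimal at $s=1$. Its derivative vanishes there, and this gives (13).

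**Step 4: the size of the residual.** Put $z=q(n)-\lambda\omega-(I-Q)e$. We have $t_k^2=\|e_k\|^2-\Phi_k(h_k)$ and
$$\|e\|^2+\|d_k\|^2=\|e_k\|^2+o(1)\le1+o(1).$$
Therefore (13), (14) and (17) yield
$$t_k^2=\|z\|^2+\langle(I-S_k)d_k,d_k\rangle+o(1),\qquad \|\rho_k\|^2=\|e+z\|^2+\|S_kd_k\|^2+o(1).$$
By the triangle inequality in $\mathbb R^2$,
$$\|\rho_k\|\le\big((\|z\|+\|e\|)^2+\|d_k\|^2\big)^{1/2}+o(1)\le\|z\|+1+o(1)\le t_k+1+o(1),$$
$$t_k\le\big((\|e+z\|+\|e\|)^2+\|d_k\|^2\big)^{1/2}+o(1)\le\|e+z\|+1+o(1)\le\|\rho_k\|+1+o(1).$$
This proves (15). □

### 2.3 Universal trust regions

**Theorem 2.6** *Let (A1)–(A3) hold at every point of $M_*$. Then (4) is solvable for small noise in each of the following cases.*

1. *$\tau_2-\tau_1>2$.*
2. *$M_*=\{x_*\}$, $g\ge0$ on $N(A)$, and $\tau_2^2-\tau_1^2>\frac12$.*
3. *$M_*=\{x_*\}$, $q=0$ on $N(A)$, and $\tau_2>\tau_1$. If $F$ is twice continuously Fréchet differentiable near $x_*$, then $\tau_2=\tau_1>1$ is also allowed.*

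*The condition $q=0$ holds in particular if $A$ is injective or has dense range.*

*Proof.* Suppose not. Proposition 2.3 provides $\delta_k\to0$, data $y_k$, parameters $\alpha_k$ and minimizers $x_{1,k},x_{2,k}$ of $J_k$ whose scaled residuals satisfy
$$\|\rho_{1,k}\|<\tau_1,\qquad\|\rho_{2,k}\|>\tau_2 . \tag{18}$$
By Proposition 2.4, $(\tau_2-1)/C_0\le\alpha_k/\delta_k\le C_1$ for large $k$. After passing to subsequences, Proposition 2.5 applies to both sequences of minimizers, with the same $\lambda$, $e$ and $t_k$.

*Case 1.* Estimate (15) gives $\|\rho_{2,k}\|-\|\rho_{1,k}\|\le2+o(1)$, contrary to (18).

In the other cases both sequences converge to the same $x_*$, so $S_k$ and $\Psi$ are also the same. Let $n_1,n_2$ be the corresponding minimizers of $\Psi$. By (13), $\|q(n_1)\|=\|q(n_2)\|=:\sigma$ and
$$2\langle e,q(n_i)\rangle=-2\sigma^2-\lambda g(n_i),\qquad i=1,2 .$$
From (14) and (18) we conclude that
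$$\tau_2^2-\tau_1^2\le\lim\big(\|\rho_{2,k}\|^2-\|\rho_{1,k}\|^2\big)=2\langle e,q(n_2)-q(n_1)\rangle=\lambda\big(g(n_1)-g(n_2)\big). \tag{19}$$

*Case 2.* Since $\|e\|\le1$, the right side of (19) is at most
$$\lambda g(n_1)=-2\langle e,q(n_1)\rangle-2\sigma^2\le2\sigma-2\sigma^2\le\tfrac12 .$$
This is a contradiction.

*Case 3.* Here (19) gives $\tau_2=\tau_1$, which settles the first assertion.

Now let $F$ be $C^2$ near $x_*$. Write $x_{2,k}-x_{1,k}=s_kv_k$ with $\|v_k\|=1$ and $0<s_k\to0$, and assume $v_k\rightharpoonup n$. Taylor's formula and Proposition 2.1 give
$$\frac{F(x_{2,k})-F(x_{1,k})}{s_k}=Av_k+o(1),\qquad \frac{E(x_{1,k},x_{2,k})}{s_k^2}\to b(n).$$
By (14), $\rho_{1,k}\rightharpoonup Qe-\lambda\omega$. Dividing (11) by $\delta_ks_k^2$, we find
$$\delta_k^{-1}\|Av_k+o(1)\|^2+\lambda_k\le-2\langle Qe-\lambda\omega,b(n)\rangle+o(1).$$
The right side is bounded, so $Av_k\to0$ and $n\in N(A)$. Then $\langle Qe,b(n)\rangle=\langle e,q(n)\rangle=0$, and the limit gives $1\le2\langle\omega,b(n)\rangle$. Hence $n\ne0$, $q(n)=0$ and $g(n)\le0$. This contradicts (A3). □

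The usual convergence rate follows, again without a smallness assumption.

**Corollary 2.7** *If (A1)–(A3) hold at every point of $M_*$, then every minimizer with (4) satisfies*
$$\operatorname{dist}(x_\alpha^\delta,M_*)\le\big(C_0(1+\tau_2)\big)^{1/2}\sqrt\delta .$$

*Proof.* By (4) and (5), $R(x_\alpha^\delta)\le R_*$. Now apply (10). □

The classical hypotheses, used in [11, Theorem 2.9], are a derivative with Lipschitz constant $L$ and (A2) with $L\|\omega\|<1$. They imply
$$R(x)-R_*\ge(1-L\|\omega\|)\|x-x_*\|^2-2\|\omega\|\|F(x)-y\|,\qquad x\in D, \tag{20}$$
so $x_*$ is unique. If (A1) holds as well, then $g(n)\ge(1-L\|\omega\|)\|n\|^2$. Case 2 then applies, and every $c_1>\sqrt{3/2}$ is admissible for small noise.

### 2.4 Analytic problems in finite dimensions

For analytic problems, homogeneity of the rescaled problem can be obtained without (A1)–(A3). We use the structure $\mathbb R_{\rm an}$, whose definable sets are the globally subanalytic sets. The following facts are in [5, 6].

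- Semialgebraic sets are definable, and so are analytic maps restricted to compact semialgebraic subsets of their domains. Sets and functions obtained from definable ones by first order formulas are definable.
- A definable function $f:(0,\varepsilon)\to\mathbb R$ either vanishes near $0$ or satisfies $f(t)=ct^\kappa(1+o(1))$ as $t\downarrow0$, with $c\ne0$ and $\kappa$ rational. In particular, a bounded definable function has a limit at $0$.

**Theorem 2.8** *Let $X$ and $Y$ be finite dimensional, let $D$ be semialgebraic, and let $F$ be real analytic on a neighbourhood of $D$. Then*
$$v(t):=\max\{R_*-R(x):x\in D,\ \|F(x)-y\|\le t\}=v_0t^\kappa(1+o(1))\qquad(t\downarrow0)$$
*with $v_0>0$ and $0<\kappa\le1$. The principle (4) is solvable for small noise if*
$$\tau_2-\tau_1>\frac2{2-\kappa},$$
*and in particular if $\tau_2-\tau_1>2$.*

*Proof.* Put $D_0=\{x\in D:R(x)\le R_*\tau_2^2/(\tau_2^2-1)\}$. This set is compact and semialgebraic, and the maximum defining $v$ is attained in it. So $v$ is definable.

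We have $0\le v\le R_*$ and $v(0)=0$, and $v(t)\to0$ as $t\downarrow0$ by (C). Since $R(\hat x)<R_*$, moving from a point of $M_*$ towards $\hat x$ shows that $v(t)\ge ct$ for small $t$, with $c>0$. The asymptotic formula follows, with rational $\kappa\in(0,1]$. In addition, there is $C$ with $v(t)\le Ct^\kappa$ for all $t\ge0$.

Consider the sets
$$K_\delta=\Big\{\Big(\frac{F(x)-y}{\delta},\frac{R_*-R(x)}{\delta^\kappa}\Big):x\in D_0\Big\}\subset Y\times\mathbb R .$$
They contain $(0,0)$, and their points $(z,p)$ satisfy $p\le C\|z\|^\kappa$. For each fixed $\zeta$, the function $\delta\mapsto\operatorname{dist}(\zeta,K_\delta)$ is bounded and definable, so it has a limit as $\delta\downarrow0$. Let $K_0$ be the set of all $\zeta$ for which this limit is zero. For $s>0$, the map $(z,p)\mapsto(sz,s^\kappa p)$ takes $K_\delta$ onto $K_{\delta/s}$. It therefore leaves $K_0$ invariant.

Suppose that (4) is not solvable for small noise. Take $\delta_k,y_k,\alpha_k,x_{1,k},x_{2,k}$ from Proposition 2.3. Applying (5) to $x_{2,k}$ gives $(\tau_2^2-1)\delta_k^2\le\alpha_kR_*$. Using (5) again, we see that both minimizers lie in $D_0$. The corresponding points $(z_{i,k},p_{i,k})\in K_{\delta_k}$ minimize
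$$\|z+e_k\|^2-\lambda_kp\quad\text{over }K_{\delta_k},\qquad e_k=\frac{y-y_k}{\delta_k},\quad\lambda_k=\alpha_k\delta_k^{\kappa-2}.$$

We first show that $\lambda_k$ stays in a compact subset of $(0,\infty)$. Let $a=\|z_{2,k}+e_k\|>\tau_2$. Comparison with $(0,0)$ gives
$$a^2-1\le C\lambda_k(a+1)^\kappa\le C\lambda_k(a+1).$$
Thus $\tau_2<a\le1+C\lambda_k$.

For the upper bound, fix $t$ with $v_0t^\kappa\ge C(\tau_1+1)^\kappa+2$. For large $k$, the set $K_{\delta_k}$ contains a point with $\|z\|\le t$ and $p\ge C(\tau_1+1)^\kappa+1$. Since $p_{1,k}\le C(\tau_1+1)^\kappa$, comparison with this point gives $\lambda_k\le(t+1)^2$.

It follows that the $z_{i,k}$ are bounded. The $p_{i,k}$ are bounded too, since $-1/\lambda_k\le p_{i,k}\le C\|z_{i,k}\|^\kappa$. Along a subsequence, $e_k\to e$, $\lambda_k\to\lambda>0$ and $(z_{i,k},p_{i,k})\to(z_i,p_i)$.

The points $(z_i,p_i)$ lie in $K_0$, because the limits defining $K_0$ exist. Every point of $K_0$ is a limit of points of $K_{\delta_k}$. Hence both points minimize $\|z+e\|^2-\lambda p$ over $K_0$. Denote the minimum by $V$, and put $\rho_i=z_i+e$.

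Differentiating along the curve $s\mapsto(sz_i,s^\kappa p_i)$ at $s=1$ gives $2\langle\rho_i,z_i\rangle=\lambda\kappa p_i$. Eliminating $p_i$, we get
$$(2-\kappa)\|\rho_i\|^2-2\langle\rho_i,e\rangle=-\kappa V,\qquad i=1,2 .$$
So $\rho_1$ and $\rho_2$ lie on one sphere with centre $e/(2-\kappa)$. Consequently
$$\tau_2-\tau_1\le\|\rho_2\|-\|\rho_1\|\le\frac{2\|e\|}{2-\kappa}\le\frac2{2-\kappa},$$
contrary to the hypothesis. □

### 2.5 Arbitrary noise levels

If the trust region may depend on the operator, then (11) gives results that do not require $\delta$ to be small.

**Theorem 2.9** *Let $F$ be differentiable on $D$, and let $r(\hat x)>\tau_2\delta$. Then (4) is solvable in each of the following cases.*

1. *Any two minimizers of the same $J_\alpha$ satisfy $\|E(x_1,x_2)\|\le\gamma\|F(x_2)-F(x_1)\|$, and $\tau_2\ge(1+2\gamma)\tau_1$.*
2. *The derivative $F'$ has Lipschitz constant $L$, the inequality $R_*-R(x)\le2\beta\|F(x)-y\|$ holds on $D$ for some $\beta\ge0$, and $\tau_2\ge1+2L\beta\tau_1$.*

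*Proof.* Otherwise take $x_1,x_2$ from Proposition 2.3.

In case 1, (11) gives $\|F(x_2)-F(x_1)\|\le2\gamma r(x_1)$. Thus $r(x_2)\le(1+2\gamma)r(x_1)\le\tau_2\delta$.

In case 2, (11) and $\|E(x_1,x_2)\|\le\frac L2\|x_2-x_1\|^2$ give $\alpha\le Lr(x_1)$. The proof of (12) then yields $r(x_2)\le\delta+2\beta\alpha\le\tau_2\delta$.

Both conclusions contradict $r(x_2)>\tau_2\delta$. □

Under the hypotheses of [11, Theorem 2.9], inequality (20) allows $\beta=\|\omega\|$. The parameter used in that theorem therefore exists whenever $c_1\ge1+2L\|\omega\|$, and in particular for $c_1=3$.

## 3 Examples

The first three examples show the limits of the results above. We then turn to the applications in [11].

### 3.1 Quadratic polynomials

**Proposition 3.1** *Let $\tau_2-\tau_1<2$. There are a quadratic polynomial map $F:\mathbb R^3\to\mathbb R^4$, a guess $\bar x$ and a right-hand side $y$ with the following properties.*

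- *Equation (1) has exactly one solution, and (A1)–(A3) hold there.*
- *For every sufficiently small $\delta$ there are data with $\|y^\delta-y\|=\delta$ for which (4) has no solution.*

*If $\tau_2^2-\tau_1^2<\frac12$, one can also arrange that $g\ge0$ on $N(A)$.*

*Proof.* Let $\lambda,\sigma>0$ and $\mu\in[-1,1)$ be parameters to be chosen. Take unit vectors $v_1,v_2\in\mathbb R^2$ with $\langle v_1,v_2\rangle=\mu$. Put
$$a_1=\frac12+\frac{\sigma-1}\lambda,\qquad a_2=\frac12+\frac{\sigma-\mu}\lambda,$$
and fix $K$ with $K^2>4+(|a_1|+|a_2|)^2$. Define
$$F(u,s,t)=\big(u+a_1s^2+a_2t^2,\ s^2v_1+t^2v_2,\ Kst\big),\qquad\bar x=(-1,0,0),\qquad y=0 .$$

The only solution is $x_*=0$. We have $A(u,s,t)=(u,0,0)$, and (A2) holds with $\omega=(1,0,0)$. On $N(A)=\{u=0\}$,
$$q=(0,\ s^2v_1+t^2v_2,\ Kst),\qquad g=\frac2\lambda\big((1-\sigma)s^2+(\mu-\sigma)t^2\big).$$
Since $q$ vanishes only at the origin, (A3) holds.

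Take $y^\delta=(0,\delta v_1,0)$, and write $S=s^2$, $T=t^2$, $\theta=\alpha/(1+\alpha)$. Minimizing $J_\alpha$ over $u$ makes the first component of $F$ equal to $-\theta(1-a_1S-a_2T)$. Up to a constant, it remains to minimize
$$(1+\theta a_1^2)S^2+(1+\theta a_2^2)T^2+(K^2+2\mu+2\theta a_1a_2)ST-2p_1S-2p_2T$$
over $S,T\ge0$, where
$$p_1=\delta+\theta a_1-\frac\alpha2,\qquad p_2=\mu\delta+\theta a_2-\frac\alpha2 .$$
By the choice of $K$, the quadratic part is indefinite. So every minimizer has $ST=0$. If $p_1,p_2>0$, the minima on the two axes are attained at $S=p_1/(1+\theta a_1^2)$ and $T=p_2/(1+\theta a_2^2)$. Their values are $-p_i^2/(1+\theta a_i^2)$, $i=1,2$.

Set $\alpha=\ell\delta$. As $\delta\to0$, locally uniformly in $\ell$,
$$\frac{p_1}\delta\to1+\frac\ell\lambda(\sigma-1),\qquad\frac{p_2}\delta\to\mu+\frac\ell\lambda(\sigma-\mu).$$
Both limits equal $\sigma>0$ at $\ell=\lambda$, and their difference changes sign there. By the intermediate value theorem, for small $\delta$ there is $\alpha(\delta)=\lambda\delta+o(\delta)$ at which the two minimal values coincide.

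At this parameter the minimizers have exactly two residual norms $r_1,r_2$, and
$$\frac{r_1^2}{\delta^2}\to\lambda^2+(\sigma-1)^2,\qquad\frac{r_2^2}{\delta^2}\to\lambda^2+\sigma^2-2\mu\sigma+1 .$$
If the first limit is below $\tau_1^2$ and the second is above $\tau_2^2$, then (M) shows that (4) has no solution for small $\delta$.

For $\tau_2-\tau_1<2$, choose $\tau$ with $\max\{0,\tau_2-2\}<\tau<\tau_1$, and put $\mu=-1$, $\sigma=1+\tau$. The limits are $\lambda^2+\tau^2$ and $\lambda^2+(\tau+2)^2$. Any sufficiently small $\lambda$ will do.

For $\tau_2^2-\tau_1^2<\frac12$, put $\mu=\sigma=\frac12$. Then $g=s^2/\lambda\ge0$, and the limits are $\lambda^2+\frac14$ and $\lambda^2+\frac34$. It suffices to choose $\lambda>0$ with $\tau_2^2-\frac34<\lambda^2<\tau_1^2-\frac14$. □

Thus the constants in cases 1 and 2 of Theorem 2.6 cannot be lowered, and neither can the universal constant $2$ in Theorem 2.8.

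### 3.2 An operator without the range condition

Condition (A2) cannot be replaced by a weaker general source condition, even if $A$ is injective and has dense range.

**Proposition 3.2** *Let $\psi:(0,\infty)\to(0,\infty)$ satisfy $\psi(t)/\sqrt t\to\infty$ as $t\to0$. There are an injective, strongly continuous $C^2$ map $F:\ell^2\to\ell^2$ with Lipschitz continuous derivative, a guess $\bar x\neq0$, and noise levels $\delta_j\to0$, with the following properties.*

- *The solution for $y=0$ is $x_*=0$, and $A=F'(0)$ is injective with dense range.*
- *The element $x_*-\bar x$ lies in the range of $\psi(A^*A)$.*
- *For any $\tau_1,\tau_2$ and all large $j$, (4) has no solution for $\delta=\delta_j$ and $y^\delta=y$.*

*Proof.* Let $m_j=2^j$ for $j\ge1$. Choose $\sigma_j>0$ decreasing so fast that $\sigma_{j+1}\le2^{-j-1}\sigma_j$ and $\big(m_j^2\sigma_j/\psi(\sigma_j^2)\big)_j\in\ell^2$. Define
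$$F(x)_j=m_j\sigma_j^2\tanh\frac{x_j}{m_j\sigma_j},\qquad\bar x_j=m_j^2\sigma_j .$$
The truncations of $F$ to finitely many coordinates converge uniformly, together with their first two derivatives. So $F$ is strongly continuous and $C^2$, with bounded second derivative. It is injective, $A=\operatorname{diag}(\sigma_j)$, and the source condition holds by the choice of $\sigma_j$.

Let $x$ minimize $J_\alpha$ for $y^\delta=0$, and write $x_i=m_i\sigma_is_i$. Then $s_i$ minimizes
$$\tanh^2s+\frac\alpha{\sigma_i^2}(m_i-s)^2 .$$
Hence $0\le s_i\le m_i$. Comparison with $s=m_i$, comparison with $s=0$, and stationarity give, respectively,
$$\alpha(m_i-s_i)^2\le\sigma_i^2,\qquad\tanh^2s_i\le\frac{\alpha m_i^2}{\sigma_i^2},\qquad\tanh s_i=\frac\alpha{\sigma_i^2}(m_i-s_i)\cosh^2s_i .$$

Fix $j$. If $s_j>1$, then $\|F(x)\|>\frac34\,2^j\sigma_j^2$.

If $s_j\le1$, the first relation gives $\alpha\le4\sigma_j^2/m_j^2$. For $i<j$, the second then gives $\tanh s_i\le\sigma_j/\sigma_i\le\frac14$, so $s_i\le1$. By the third, $|F(x)_i|\le3\alpha m_i^2$ for all $i\le j$. Therefore
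$$\|F(x)\|\le4\alpha m_j^2+\sum_{i>j}m_i\sigma_i^2\le17\sigma_j^2 .$$

These two alternatives cover every minimizer for every $\alpha$. With $\delta_j=18\sigma_j^2$, the trust region is missed as soon as $2^j>24\tau_2$. □

This single operator contradicts [11, Theorem 2.6] for every value of $c_1$.

### 3.3 The constant under the tangential cone condition

For $\tau_1=1$, the constant $1+2\gamma$ in Theorem 2.9 cannot be lowered. Let $1<c_1<c<1+2\gamma$. For large $N$ and small $\eta>0$ define
$$G(w)=N-\Big(N^2-Nw^2+N\eta(w-1)(c-w)\Big)^{1/2},\qquad1\le w\le c .$$
As $N\to\infty$ and $\eta\to0$, we have $G'(w)\to w$ uniformly. Put $D=G([1,c])$ and $F=G^{-1}$.

For $x_i=G(w_i)$ with $w_1\neq w_2$,
$$\frac{|E(x_1,x_2)|}{|F(x_2)-F(x_1)|}=\Big|1-\frac{G(w_2)-G(w_1)}{(w_2-w_1)G'(w_1)}\Big|\to\frac{|w_2-w_1|}{2w_1}\le\frac{c-1}2<\gamma,$$
and the convergence is uniform. For suitable $N$ and $\eta$, the cone condition thus holds on all of $D$.

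Take $\bar x=N$, which lies to the right of $D$, and let $y=1$, $y^\delta=0$ and $1<\delta<c/c_1$. Then $r(\hat x)=c>c_1\delta$. For $\alpha=1/N$,
$$J_\alpha(G(w))=N+\eta(w-1)(c-w).$$
The only minimizers have residuals $1<\delta$ and $c>c_1\delta$. By (M), (4) has no solution.

### 3.4 Autoconvolution, bilinear equations and SPECT

The autoconvolution operator $F(x)=x*x$ is strongly continuous from $H_0^s[a,b]$, $s>0$, to $L^2[2a,2b]$; see [11, Section 3.1]. It is quadratic, with $Ah=2x_**h$.

Let $y=x_**x_*\ne0$. Fourier transforms of compactly supported functions are entire, so $A$ is injective and the only solutions of (1) are $\pm x_*$. If $\langle x_*,\bar x\rangle>0$, then $M_*=\{x_*\}$. For $\bar x\neq x_*$, case 3 of Theorem 2.6 now needs only (A2), with a source element of arbitrary norm. It shows that the exact equation
$$\|x_\alpha^\delta*x_\alpha^\delta-y^\delta\|=c\delta$$
is solvable for small noise, for every $c>1$. By Corollary 2.7 the error is $O(\sqrt\delta)$.

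The operators $F(f,\mu)=A_0f+B_0(f,\mu)$ of [11, Section 3.2], with $A_0$ linear and $B_0$ bilinear, are strongly continuous on the compactly embedded spaces used there. They satisfy (6) without remainder. Hence every $c_1>3$ is admissible for small noise if (A2) and (A3) hold on $M_*$, whether or not the derivative is injective.

For the attenuated Radon transform in SPECT, the domain in [11, Section 3.3] contains a pointwise constraint, and Theorem 2.6 does not cover boundary points of the domain. Discretized models are covered by Theorem 2.8. With finitely many pixels and lines, the transform is an entire function of the pixel values of activity and attenuation. Nonnegativity and box constraints define a convex semialgebraic domain. If the exact data are attainable in this model and $F(\hat x)\ne y$, then every $c_1>3$ is admissible for small noise, without a source condition.

### 3.5 Conclusions

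Strong continuity alone does not bound the jumps of the Tikhonov residual by any multiple of $\delta$. Under (A1)–(A3), and for finite dimensional analytic problems, a trust region of width greater than $2\delta$ is met for small noise. This width is independent of the operator and cannot be reduced. Smaller trust regions suffice under the additional assumptions in Theorem 2.6.

The threshold $\delta_0$ in Theorems 2.6 and 2.8 depends on the problem, and our proofs do not estimate it. The borderline cases $\tau_2-\tau_1=2$ and $\tau_2^2-\tau_1^2=\frac12$ are not decided here.
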